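\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A short proof of the flow transport theorem with an application to approximate flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{\pi_t\}_{t\in[0,1]}$ be a curve of probability densities on $\R^d$, and let $f$ be a continuously differentiable velocity field with integrable flux that satisfies Liouville's equation for this curve. The flow transport theorem, which underlies the Gibbs flow methodology of Heng, Doucet and Pokern, states that almost every trajectory of $f$ exists up to time one and that the flow carries $\pi_0$ to $\pi_t$. The shortest existing proofs first establish a partial transport property and then use it to rule out explosion. We obtain both conclusions from a single integration by parts, using a test function that is cut off according to the length of the trajectory. The argument needs no Jacobian, change of variables, comparison principle or analysis of explosion times. The same test function yields the known $L^2$ error bound for the Gibbs flow, with a smaller constant and fewer assumptions.
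\end{abstract}

\noindent\textbf{\small Keywords}{\small: Continuity equation; Duality; Gibbs flow; Mass transport; Non-explosion.}

\section{Introduction}

Many algorithms for Bayesian computation reach a posterior distribution $\pi_1$ from a prior $\pi_0$ through a curve of intermediate distributions $\{\pi_t\}_{t\in[0,1]}$ \cite{neal,delmoral}. One way to follow such a curve, going back to \cite{moser}, is to move samples by an ordinary differential equation (ODE) whose velocity field solves Liouville's equation. The velocity fields that arise in statistics can grow very quickly in the tails, so it is not clear that the particles remain finite, or that they have the intended distribution. Heng, Doucet and Pokern \cite[Theorem 1]{hdp} state that both properties hold when the velocity field is continuously differentiable and its flux is integrable. We call this result the flow transport theorem. It is what justifies the explicit transports in \cite[Propositions 1--2]{hdp}.

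The proof in \cite{hdp} is an appeal to \cite[Propositions 8.1.7--8.1.8]{ags}. There, a comparison principle for signed solutions is proved by duality, with a mollified velocity field and a spatial cutoff. It shows that the distribution of the surviving particles is at most $\pi_t$. This bounds the expected distance travelled, which excludes explosion, and the inequality is then improved to an equality. A similar plan is followed in the recent work \cite{almi} on equations with a reaction term. Almost sure global existence can also be deduced from the superposition principle \cite{ammari}, which is a deeper result.

The simplest earlier argument that we know of is due to Teufel and Tumulka \cite{tt}, who simplified a proof in \cite{berndl} of the global existence of Bohmian trajectories. For continuously differentiable densities, they replace the comparison principle by the divergence theorem on tubes of trajectories. Their proof still proceeds in stages: partial transport, then non-explosion, then full transport.

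In this article we remove the stages. We test Liouville's equation against a function that is carried along the trajectories and damped by their remaining length. The damping makes the function continuously differentiable and compactly supported, even if some trajectories explode, and the error it causes is controlled by the flux. Removing the damping gives the theorem. The ingredients have clear precedents. Transporting a test function along characteristics is Holmgren's duality method, used with spatial cutoffs in \cite{ags,bdrs}. That the flux controls the length of trajectories is the key observation in \cite{tt} and \cite[Proposition 8.1.8]{ags}, and space-time arc length appears in \cite{ab}. Our contribution is to use this length as the cutoff in the duality argument, which we have not seen done before.

Section \ref{sec:flows} sets up notation and states the theorem. Section \ref{sec:test} describes the test function and compares the proof with earlier ones, and Section \ref{sec:approx} applies it to approximate flows. Complete proofs are in the Appendix. They rely only on the textbook fact (F) below and on basic integration theory.

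\section{Flows and Liouville's equation}\label{sec:flows}

\subsection{A curve of target distributions}

Throughout, $\{\pi_t\}_{t\in[0,1]}$ is a curve of probability densities such that $(t,x)\mapsto\pi_t(x)$ is continuous on $[0,1]\times\R^d$ and continuously differentiable on $(0,1)\times\R^d$. We use the same symbol for a density and its measure.

This covers the curve considered in \cite{hdp},
\[
\pi_t(x)=\frac{\pi_0(x)L(x)^{\lambda(t)}}{Z(t)},\qquad Z(t)=\int_{\R^d}\pi_0(x)L(x)^{\lambda(t)}\dd x,
\]
where the prior $\pi_0$ and the likelihood $L$ are positive $C^1$ functions, $Z(1)<\infty$, and $\lambda$ is a strictly increasing $C^2$ function with $\lambda(0)=0$ and $\lambda(1)=1$. Indeed, $L^a\le 1+L$ for $a\in[0,1]$, and $L^a|\log L|\le C(1+L)$ for $a$ in a compact subset of $(0,1)$. By dominated convergence, $Z$ is continuous on $[0,1]$ and $C^1$ on $(0,1)$.

\subsection{Particle dynamics and the flow transport theorem}

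Given $f\in C^1([0,1]\times\R^d,\R^d)$, a \emph{trajectory} of $f$ is a solution of
\begin{equation}\label{eq:ode}
y'(r)=f(r,y(r)).
\end{equation}
We use the following standard fact about ODEs; see e.g.\ \cite[Chapters II and V]{hartman}.
\begin{description}
\item[(F)] If $g\in C^1([0,1]\times\R^d,\R^d)$ vanishes for $x$ outside a ball, then for each $(s,x)\in[0,1]\times\R^d$ there is a unique trajectory $y$ of $g$ with $y(s)=x$. It is defined on all of $[0,1]$, and $y(r)$ is a $C^1$ function of $(r,s,x)$.
\end{description}
Let $D_t$ be the set of $x$ for which \eqref{eq:ode} has a solution on $[0,t]$ with $y(0)=x$, and define the flow map on $D_t$ by $T_t(x)=y(t)$. Cutting $f$ off outside a large ball and applying (F) shows that trajectories of $f$ are unique, that $D_t$ is open and that $T_t$ is continuous. The distribution of the particles that survive until time $t$ is the push-forward
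\[
\tilde\pi_t=(T_t)_{\#}(\pi_0|_{D_t}),
\]
which has total mass $\pi_0(D_t)$. Liouville's equation for the curve of targets is
\begin{equation}\label{eq:liouville}
\partial_t\pi_t(x)+\nabla\cdot(\pi_t(x)f(t,x))=0,\qquad (t,x)\in(0,1)\times\R^d.
\end{equation}
The following is \cite[Theorem 1]{hdp}.

\begin{thm}\label{thm:main}
Let $f$ satisfy \eqref{eq:liouville} together with:
\begin{description}
\item[A1.] (regularity) $f\in C^1([0,1]\times\R^d,\R^d)$;
\item[A2.] (integrable flux) $A:=\int_0^1\int_{\R^d}|f(t,x)|\,\pi_t(x)\dd x\dd t<\infty$.
\end{description}
Then, for $\pi_0$-almost every initial position, \eqref{eq:ode} has a unique solution on $[0,1]$, and $(T_t)_{\#}\pi_0=\pi_t$ for every $t\in[0,1]$.
\end{thm}

\section{A test function with a length cutoff}\label{sec:test}

\subsection{Construction}

Fix $t\in(0,1]$ and a compactly supported function $\varphi\in C^1_c(\R^d)$. The duality method would test \eqref{eq:liouville} against $(s,x)\mapsto\varphi(y(t))$, where $y$ is the trajectory with $y(s)=x$. This function is undefined where trajectories explode. It need not have compact support either: for $f(t,x)=-x^3$ on $\R$, the whole line is carried into a bounded interval in any positive time.

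One modification repairs both defects. For $R>0$ and $(s,x)\in[0,t]\times\R^d$, set
\begin{equation}\label{eq:test}
u_R(s,x)=\varphi(y(t))\left(1-\frac{\ell(s,x)}{R}\right)_+^2,
\qquad
\ell(s,x)=\int_s^t\sqrt{1+|f(r,y(r))|^2}\dd r,
\end{equation}
if the trajectory $y$ with $y(s)=x$ exists on $[s,t]$, and set $u_R(s,x)=0$ otherwise. Here $a_+=\max\{a,0\}$, and $\ell$ is the length of the graph of $y$. The square, and the $1$ under the root, serve only to make the formula differentiable.

To interpret \eqref{eq:test}, imagine that each particle sets off with enough fuel to cover a distance $R$, and is counted only if it reaches the support of $\varphi$ with fuel to spare. Such a particle never leaves a fixed ball, so $u_R$ does not see the tails of $f$. Along a trajectory, $u_R$ changes at a rate of order $(1+|f|)/R$, whose integral against the curve of targets is of order $(1+A)/R$. Letting $R\to\infty$ therefore gives $\tilde\pi_t=\pi_t$. This identity contains the non-explosion statement, since $\pi_t$ has mass one. The details are in Appendix \ref{app:main}.

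\subsection{Comparison with earlier proofs}

When it is reduced to the setting of Theorem \ref{thm:main}, the argument of \cite{tt} consists of four steps.
\begin{enumerate}
\item The flow map is a diffeomorphism from $D_t$ onto its image, and $\tilde\pi_t$ is the restriction of $\pi_t$ to that image. This follows from the divergence theorem on tubes of trajectories or, alternatively, from Liouville's formula for the Jacobian determinant and the change of variables theorem.
\item By the first step and Tonelli's theorem, the expected distance travelled before the explosion time is at most $A$.
\item By the continuation theorem, an exploding trajectory travels an infinite distance, so explosion has probability zero.
\item The inequality $\tilde\pi_t\le\pi_t$ is between two probability measures, and is therefore an equality.
\end{enumerate}
The proof in \cite{ags} has the same outline, with the comparison principle in the first step.

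Our proof shares with these the fact (F) and a final comparison of total masses. It replaces the first three steps by one integration by parts on $\R^d$ and one application of dominated convergence. We never invert the flow, compute how it distorts volume, or examine a trajectory near its explosion time. Unlike the duality argument in \cite{ags}, ours requires no mollification and no second solution to compare with. Both \cite{ags} and \cite{tt} also treat situations beyond Theorem \ref{thm:main} that we do not address, namely locally Lipschitz fields in the former, and nodes and singular sets in the latter.

The proof also uses less about $\pi_t$ than the first step above, which requires differentiable densities. It applies unchanged, under A1--A2, to any curve of probability measures that satisfies Liouville's equation in the weak form
\[
\int u(t,\cdot)\dd\pi_t-\int u(0,\cdot)\dd\pi_0=\int_0^t\!\!\int\big(\partial_su+\langle f,\nabla u\rangle\big)\dd\pi_s\dd s
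\]
for all $t\in(0,1]$ and all compactly supported $u\in C^1([0,t]\times\R^d)$.

\section{Application to approximate flows}\label{sec:approx}

The Gibbs velocity field of \cite{hdp} solves \eqref{eq:liouville} only approximately. For any field $f$ satisfying A1, define the local error
\[
\varepsilon_t(x)=\big|\partial_t\pi_t(x)+\nabla\cdot(\pi_t(x)f(t,x))\big|,
\]
and let $\kappa(t)=\int_0^t\|\nabla\cdot f(s,\cdot)\|_\infty\dd s$. For a finite signed measure $\nu$, we write $\|\nu\|_{\mathrm{TV}}=|\nu|(\R^d)$. The test function \eqref{eq:test} gives the usual Duhamel-type estimates, without any assumption that the flow is globally defined.

\begin{prop}\label{prop:error}
Let $f$ satisfy A1--A2, and let $t\in[0,1]$. Then
\begin{equation}\label{eq:tv}
1-\pi_0(D_t)\le\|\tilde\pi_t-\pi_t\|_{\mathrm{TV}}\le\int_0^t\|\varepsilon_s\|_{L^1}\dd s.
\end{equation}
If $\kappa(t)$ and $\int_0^t\|\varepsilon_s\|_{L^2}^2\dd s$ are finite, then $\tilde\pi_t-\pi_t$ has a square integrable density, and
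\begin{equation}\label{eq:l2}
\|\tilde\pi_t-\pi_t\|_{L^2}^2\le t\,e^{\kappa(t)}\int_0^t\|\varepsilon_s\|_{L^2}^2\dd s.
\end{equation}
\end{prop}

This contains the error bound \cite[Proposition 4]{hdp}, which has the constant $t\,e^{1+\kappa(t)}$. That result assumes A1, the existence of a Lyapunov function, and decay of order $|x|^{-d-\epsilon}$, uniformly in time, for both $|f|\pi_t$ and $|f|\tilde\pi_t$. The first decay condition implies A2. The Lyapunov function and the condition on the unknown density $\tilde\pi_t$ are therefore unnecessary for the bound. For general curves the constants cannot be improved: taking $f=0$ and $\pi_t=(1-t)\pi_0+t\pi_1$ gives equality in \eqref{eq:l2} and in the second inequality of \eqref{eq:tv}.

\appendix

\section{Flow transport theorem}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $t\in(0,1]$, $\varphi\in C_c^1(\R^d)$ and $R>0$, and define $u_R$ by \eqref{eq:test}. Let $B$ be a closed ball containing all points within distance $R$ of the support of $\varphi$.

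If $u_R(s,x)\ne0$, then the trajectory from $(s,x)$ ends in the support of $\varphi$ and has length less than $R$, so it lies in $B$. Hence $u_R$ vanishes for $x\notin B$. Moreover, $u_R$ is unchanged if $f$ is replaced by a $C^1$ field $g$ that equals $f$ on $[0,1]\times B$, because a trajectory giving a nonzero value for either field lies in $B$ and is thus a trajectory of both. Choose $g$ vanishing outside a larger ball. By (F), the end point $y(t)$ and the length $\ell$ computed from $g$ are $C^1$ functions of $(s,x)$, so $u_R\in C^1([0,t]\times\R^d)$.

As $(s,x)$ moves along a trajectory of $g$, the end point stays fixed and the remaining length decreases at rate $\sqrt{1+|g|^2}$. Since $g=f$ on $B$ and $u_R=0$ off $B$, the chain rule gives
\begin{equation}\label{eq:rate}
\big|\partial_su_R+\langle f,\nabla u_R\rangle\big|\le\frac{2\|\varphi\|_\infty}{R}\,(1+|f|)\qquad\text{on }(0,t)\times\R^d.
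\end{equation}

The function $s\mapsto\int u_R(s,x)\pi_s(x)\dd x$ is continuous on $[0,t]$. By \eqref{eq:liouville} and an integration by parts, its derivative on $(0,t)$ is $\int(\partial_su_R+\langle f,\nabla u_R\rangle)\pi_s\dd x$. Using $u_R(t,\cdot)=\varphi$, \eqref{eq:rate} and A2, we obtain
\[
\left|\int_{\R^d}\varphi(x)\pi_t(x)\dd x-\int_{\R^d}u_R(0,x)\pi_0(x)\dd x\right|\le\frac{2\|\varphi\|_\infty}{R}\,(1+A).
\]
Let $R\to\infty$. By \eqref{eq:test}, $u_R(0,x)$ is bounded by $\|\varphi\|_\infty$, vanishes for $x\notin D_t$, and tends to $\varphi(T_t(x))$ for $x\in D_t$. Dominated convergence yields
\[
\int_{\R^d}\varphi(x)\pi_t(x)\dd x=\int_{D_t}\varphi(T_t(x))\pi_0(x)\dd x.
\]
Finite measures are determined by their integrals against $C_c^1(\R^d)$, so $\pi_t=(T_t)_{\#}(\pi_0|_{D_t})$. Comparing total masses gives $\pi_0(D_t)=1$, and hence $\pi_t=(T_t)_{\#}\pi_0$. Taking $t=1$ shows that almost every trajectory exists on $[0,1]$, and uniqueness was noted after (F).
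\end{proof}

\section{Error of approximate flows}

\begin{proof}[Proof of Proposition \ref{prop:error}]
The case $t=0$ is trivial, so let $t>0$ and keep the notation of Appendix \ref{app:main}. The regularity of $u_R$ and the bound \eqref{eq:rate} did not use \eqref{eq:liouville}. Without that equation, the derivative of $\int u_R\pi_s\dd x$ has the additional term $\int u_R\{\partial_s\pi_s+\nabla\cdot(\pi_sf)\}\dd x$. The same passage to the limit therefore gives
\begin{equation}\label{eq:duhamel}
\left|\int\varphi\dd(\pi_t-\tilde\pi_t)\right|\le\sup_{R>0}\int_0^t\int_{\R^d}|u_R(s,x)|\,\varepsilon_s(x)\dd x\dd s.
\end{equation}
Since $|u_R|\le\|\varphi\|_\infty$, taking the supremum over $\varphi\in C_c^1(\R^d)$ with $\|\varphi\|_\infty\le1$ proves the second inequality in \eqref{eq:tv}. The first holds because $1-\pi_0(D_t)=(\pi_t-\tilde\pi_t)(\R^d)$.

For \eqref{eq:l2}, note that $u_R^2$ is non-decreasing along trajectories of $g$, since the remaining length decreases. Thus $\partial_s(u_R^2)+\langle f,\nabla(u_R^2)\rangle\ge0$. Integrating by parts, we find that $N(s)=\|u_R(s,\cdot)\|_{L^2}^2$ satisfies
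\[
N'(s)\ge\int_{\R^d}(\nabla\cdot f)\,u_R^2\dd x\ge-\|\nabla\cdot f(s,\cdot)\|_\infty N(s).
\]
It follows that $e^{\kappa(s)}N(s)$ is non-decreasing, so $N(s)\le e^{\kappa(t)}\|\varphi\|_{L^2}^2$ for all $s\in[0,t]$. Applying the Cauchy--Schwarz inequality in \eqref{eq:duhamel} gives
\[
\left|\int\varphi\dd(\pi_t-\tilde\pi_t)\right|\le\|\varphi\|_{L^2}\left(t\,e^{\kappa(t)}\int_0^t\|\varepsilon_s\|_{L^2}^2\dd s\right)^{1/2}.
\]
As $C_c^1(\R^d)$ is dense in $L^2$, the Riesz representation theorem shows that $\pi_t-\tilde\pi_t$ has a density in $L^2$ satisfying \eqref{eq:l2}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{almi}
S.~Almi and G.~E. Sodini.
A Lagrangian superposition principle for the continuity equation with reaction.
arXiv:2609.11300, 2026.

\bibitem{ab}
L.~Ambrosio and P.~Bernard.
Uniqueness of signed measures solving the continuity equation for Osgood vector fields.
arXiv:0807.1592, 2008.

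\bibitem{ags}
L.~Ambrosio, N.~Gigli and G.~Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
Birkh\"auser, 2005.

\bibitem{ammari}
Z.~Ammari, S.~Farhat and V.~Sohinger.
Almost sure existence of global solutions for general initial value problems.
arXiv:2305.17789, 2023.

\bibitem{berndl}
K.~Berndl, D.~D\"urr, S.~Goldstein, G.~Peruzzi and N.~Zangh\`i.
On the global existence of Bohmian mechanics.
\emph{Communications in Mathematical Physics}, 173:647--673, 1995.

\bibitem{bdrs}
V.~I. Bogachev, G.~Da Prato, M.~R\"ockner and S.~V. Shaposhnikov.
On the uniqueness of solutions to continuity equations.
arXiv:1412.7002, 2014.

\bibitem{delmoral}
P.~Del Moral, A.~Doucet and A.~Jasra.
Sequential Monte Carlo samplers.
\emph{Journal of the Royal Statistical Society, Series B}, 68:411--436, 2006.

\bibitem{hartman}
P.~Hartman.
\emph{Ordinary Differential Equations}.
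Second edition, SIAM, 2002.

\bibitem{hdp}
J.~Heng, A.~Doucet and Y.~Pokern.
Gibbs flow for approximate transport with applications to Bayesian computation.
arXiv:1509.08787.

\bibitem{moser}
J.~Moser.
On the volume elements on a manifold.
\emph{Transactions of the American Mathematical Society}, 120:286--294, 1965.

\bibitem{neal}
R.~M. Neal.
Annealed importance sampling.
\emph{Statistics and Computing}, 11:125--139, 2001.

\bibitem{tt}
S.~Teufel and R.~Tumulka.
Simple proof for global existence of Bohmian trajectories.
\emph{Communications in Mathematical Physics}, 258:349--365, 2005. arXiv:math-ph/0406030.

\end{thebibliography}

\end{document}
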